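\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cO{\mathcal{O}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cX{\mathcal{X}}
\def\cG{\mathcal{G}}
\def\sm{\mathsf{m}}
\def\mb{\mathsf{b}}
\def\bLambda{\bm{\Lambda}}
\def\blambda{\bm{\lambda}}
\def\bra{\langle}
\def\ket{\rangle}
\def\1{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spec}{spec}

\begin{document}

\title{\Large\bf Closure and extreme values of the eigenvector-overlap process of the non-Hermitian matrix-valued Brownian motion}
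\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Esaki, Katori and Yabuoku derived stochastic differential equations (SDEs) for the eigenvalues and eigenvector-overlaps of an $N\times N$ matrix of independent complex Brownian motions. We sharpen their theorem in three ways, on any time interval $[s,T]$ with $s>0$. First, for every deterministic initial matrix, their system is closed and Markov if and only if $N\le3$. Second, for fixed $N\ge2$, the largest overlap along the path exceeds $R$ with probability asymptotic to an identified constant divided by $\log R$. Hence the noise term of the SDEs is not a martingale. Third, we let $N\to\infty$, assuming that the initial matrices are bounded in norm and that their normalized, regularized Fuglede--Kadison determinants converge. Then $N^{-2}$ times the logarithm of the largest overlap is uniformly close to a time-changed reflecting Brownian motion. Its maxima over space-time regions converge in law to those of an explicit Poisson process. It follows that the overlap-weighted eigenvalue measure does not converge in the space of continuous paths, contrary to a conjecture of those authors. After integration in time it does converge, to the density predicted by Burda et al.
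\end{abstract}

\section{Introduction and Results}

The eigenvalues of the Hermitian matrix-valued Brownian motion (BM) solve a closed system of SDEs, the \textit{Dyson BM}, and their empirical measure has a deterministic limit, uniformly on bounded time intervals. Without Hermitian symmetry, the speed of each eigenvalue is set by its \textit{eigenvector-overlap} \cite{BD20,GW18}. Esaki, Katori and Yabuoku \cite{EKY} therefore added to the eigenvalue equations a system of SDEs for the overlaps, and showed that it does not depend on the normalization of the eigenvectors. In this paper we decide when the enlarged system is closed and whether its noise term is a martingale. We then determine the behavior of its solution on the exponential scale as $N\to\infty$.

\subsection{The eigenvector-overlap process and its SDEs}

Let $M(0)\in\C^{N\times N}$ be deterministic, and let
\[
M_{jk}(t)=M_{jk}(0)+\frac{B^{\rm R}_{jk}(t)+iB^{\rm I}_{jk}(t)}{\sqrt{2N}},\qquad 1\le j,k\le N,
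\]
with $2N^2$ independent standard BMs started at $0$. Almost surely $M(t)$ has simple spectrum for all $t>0$ \cite[Appendix A]{BD20}. Throughout the paper we fix $0<s<T<\infty$. We order the eigenvalues lexicographically at time $s$ and follow them by continuity, obtaining $\bLambda(t)=(\Lambda_j(t))_{j=1}^N$.

Let $P_j$ be the spectral projection for $\Lambda_j$. Let $S$ be a matrix whose columns are the right eigenvectors, and put $A=S^\dagger S$. The overlaps and the generalized overlaps of \cite{EKY} are
\[
\cO_{jk}=\Tr(P_jP_k^\dagger)=A^{-1}_{jk}A_{kj},\qquad
\cO_{jk\ell m}=\Tr(P_jP_k^\dagger P_\ell P_m^\dagger)=A^{-1}_{jk}A_{k\ell}A^{-1}_{\ell m}A_{mj}.
\]
The matrix $\cO$ is Hermitian with row sums $1$, and $\cO_{jj}=\|P_j\|^2\ge1$, where $\|\cdot\|$ is the operator norm. The eigenvalues satisfy
\begin{equation}\label{eq:Lambda}
d\Lambda_j=\Tr(P_j\,dM),\qquad \bra d\Lambda_j,d\Lambda_k\ket_t=0,\qquad
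\bra d\Lambda_j,d\overline{\Lambda_k}\ket_t=\frac{\cO_{jk}}N\,dt .
\end{equation}
Written with projections, the main theorem of \cite{EKY} states that
\begin{equation}\label{eq:SDE}
d\cO_{jk}=d\cM_{jk}+d\cN_{jk},\qquad
d\cN_{jk}=\frac2N\sum_{\ell\ne j,\,m\ne k}
\frac{\cO_{jk}\cO_{\ell m}+\cO_{\ell k}\cO_{jm}}{(\Lambda_j-\Lambda_\ell)(\overline{\Lambda_k}-\overline{\Lambda_m})}\,dt,
\end{equation}
where the local martingale $\cM$ is given by
\begin{equation}\label{eq:mart}
d\cM_{jk}=\Tr(dP_j\,P_k^\dagger)+\Tr(P_j\,dP_k^\dagger),\qquad
dP_j=\sum_{\ell\ne j}\frac{P_\ell\,dM\,P_j+P_j\,dM\,P_\ell}{\Lambda_j-\Lambda_\ell}.
\end{equation}
We take $\cM(s)=\cN(s)=0$, and write
\[
\cO_{\max}(t)=\max_j\cO_{jj}(t),\qquad
g(t)=\min_{j\ne k}|\Lambda_j(t)-\Lambda_k(t)|,\qquad
D(t)=\prod_{j\ne k}(\Lambda_j(t)-\Lambda_k(t)).
\]

\subsection{Closure of the SDEs and the tail of their solution}

The drift in \eqref{eq:SDE} is a function of $(\bLambda,\cO)$. The formulas of \cite{EKY} for the quadratic variations also contain generalized overlaps. Our first theorem decides whether additional variables are needed.

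\begin{df}
A continuous vector-valued semimartingale on $[s,T]$ is called closed if the densities of its drift and of all cross-variations of its real coordinates are, at each time, almost surely Borel functions of its current value.
\end{df}

\begin{thm}\label{thm:closure}
Let $M(0)$ be arbitrary. For $N\le3$ the process $(\bLambda,\cO)$ is closed and Markov. For $N\ge4$ it is neither closed nor Markov. For every $N$, the process $(\bLambda,\cO,(\cO_{jk11})_{j,k})$ is closed and Markov.
\end{thm}

The next theorem shows that \eqref{eq:SDE} cannot be averaged by dropping $\cM$.

\begin{thm}\label{thm:tail}
Fix $N\ge2$ and an arbitrary $M(0)$. Then
\begin{equation}\label{eq:tail}
\lim_{R\to\infty}(\log R)\,\P\Big(\max_{s\le t\le T}\cO_{\max}(t)>R\Big)
=\E\log|D(T)|-\E\log|D(s)|\in(0,\infty).
\end{equation}
Moreover, $\Tr\cM$ is not a martingale on $[s,T]$, and $\E\Tr\cN(T)=\infty$.
\end{thm}

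For $M(0)=0$, Brownian scaling evaluates the limit in \eqref{eq:tail} as $\binom N2\log(T/s)$.

\subsection{The limit $N\to\infty$}

For $z\in\C$ and $r>0$, the normalized logarithm of the regularized Fuglede--Kadison (FK) determinant of a matrix $\sm$ is
\[
\psi(z,r;\sm)=\frac1{2N}\log\det\big((\sm-z)^\dagger(\sm-z)+r^2\big).
\]
We make the following assumption on the sequence of initial matrices.
\begin{description}
\item[(H)] $\sup_N\|M(0)\|<\infty$, and $\psi_0(z,r)=\lim_{N\to\infty}\psi(z,r;M(0))$ exists for all $z\in\C$, $r>0$.
\end{description}
It holds for every bounded sequence whose $*$-moments converge. The matrices need not be normal or diagonalizable. Let $m$ denote the Lebesgue measure on $\C$.

\begin{df}\label{df:limits}
For $t>0$ put
\[
U(t,z)=\max_{r\ge0}\Big\{\psi_0(z,r)-\frac{r^2}{2t}\Big\},
\]
where $\psi_0(z,0)=\lim_{r\downarrow0}\psi_0(z,r)$, and let $r_*(t,z)$ be the maximizer. Define
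\[
\mu_t=\frac1{2\pi}\nabla_z^2U(t,\cdot),\qquad
\theta(t,z)=\frac{r_*(t,z)^2}{\pi t^2},\qquad
\nu(dt,dz)=\pi\,\theta(t,z)\,\mu_t(dz)\,dt,
\]
and $\Sigma(t)=\iint\log|z-\zeta|\,\mu_t(dz)\mu_t(d\zeta)$.
\end{df}

We check in Section \ref{sec:uniform} that $r_*$ is unique and continuous, that $\mu_t$ is a probability measure, and that
\begin{equation}\label{eq:mass}
\nu([s,T]\times\C)=\Sigma(T)-\Sigma(s)\in(0,\infty).
\end{equation}
The function $\theta$ is the overlap density which Burda et al.\ \cite{Burda15} predicted from the inviscid complex Burgers equation; see also \cite[Remark 2 and Section 5]{EKY}. Our main result is the following.

\begin{thm}\label{thm:main}
Assume {\rm(H)}.
\begin{description}
\item[\rm(i)] Define the clock
\[
\alpha_N(t)=\frac2{N^5}\int_s^t\sum_{j\ne\ell,\ k\ne m}
\frac{\cO_{jk}(u)\,du}{(\Lambda_j(u)-\Lambda_\ell(u))(\overline{\Lambda_k(u)}-\overline{\Lambda_m(u)})}.
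\]
On an extension of the probability space there are standard real BMs $\beta_N$, with running maxima $L_N$ and reflecting BMs $Q_N=L_N-\beta_N$, such that
\[
\sup_{s\le t\le T}\Big|\frac{\log\cO_{\max}(t)}{N^2}-Q_N(\alpha_N(t))\Big|\to0,\qquad
\sup_{s\le t\le T}\big|L_N(\alpha_N(t))-\Sigma(t)+\Sigma(s)\big|\to0
\]
in probability.
\item[\rm(ii)] Let $f\ge0$ be a bounded Borel function on $[s,T]\times\C$ which is continuous $\nu$-almost everywhere. Then
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\P\Big(\sup_{s\le t\le T}\max_jf(t,\Lambda_j(t))\log\cO_{jj}(t)\le N^2\Big)
=\exp\Big(-\int_{[s,T]\times\C}f\,d\nu\Big).
\end{equation}
\item[\rm(iii)] There is a constant $C$ such that, almost surely, for all large $N$ and all $t\in[s,T]$, every entry of
\[
\cO(t)-\cO_{\max}(t)\,(e_a-e_b)(e_a-e_b)^{\rm t}
\]
has modulus at most $N^C\cO_{\max}(t)^{1/2}$. Here $\Lambda_a(t),\Lambda_b(t)$ is a closest pair of eigenvalues and $(e_j)$ is the standard basis.
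\end{description}
\end{thm}

Taking $f=\sum_ix_i^{-1}\1_{B_i}$ in (ii), we see that the suprema of $N^{-2}\log\cO_{jj}$ over disjoint regions $B_i$ with $\nu(\partial B_i)=0$ become independent, with distribution functions $e^{-\nu(B_i)/x}$. These are the maximal heights of a Poisson process with intensity
\[
\pi\,\theta(t,z)\,\mu_t(dz)\,dt\,\frac{dx}{x^2},\qquad x>0.
\]
By (iii), each such spike involves a single pair of eigenvalues. For $M(0)=0$ we have $\nu(dt,dz)=(t-|z|^2)_+\,m(dz)dt/(\pi t^3)$, and
\[
\lim_{N\to\infty}\P\Big(\max_{s\le t\le T}\cO_{\max}(t)\le e^{N^2x}\Big)=\Big(\frac sT\Big)^{1/(2x)},\qquad x>0 .
\]

\subsection{The two empirical measures}

Following \cite{EKY}, put
\[
\Xi(t)=\frac1N\sum_j\delta_{\Lambda_j(t)},\qquad
\Theta(t)=\frac1{N^2}\sum_j\cO_{jj}(t)\delta_{\Lambda_j(t)},
\]
and write $\bra\mu,\phi\ket=\int\phi\,d\mu$. Problem (1) of \cite[Section 5]{EKY} conjectures that both processes converge in the space of continuous measure-valued paths whenever their initial values have bounded supports and converge.

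\begin{thm}\label{thm:measures}
Assume {\rm(H)}, and let $\phi$ be continuous on $[s,T]\times\C$.
\begin{description}
\item[\rm(i)] Almost surely, $\bra\Xi(t),\phi(t,\cdot)\ket\to\bra\mu_t,\phi(t,\cdot)\ket$ uniformly on $[s,T]$.
\item[\rm(ii)] In probability, $\int_s^t\bra\Theta(u),\phi(u,\cdot)\ket du\to\int_s^t\int_\C\phi\,\theta\,dm\,du$ uniformly on $[s,T]$.
\item[\rm(iii)] For every $x>0$,
\[
\P\Big(\max_{s\le t\le T}\bra\Theta(t),1\ket\le e^{N^2x}\Big)\to e^{-(\Sigma(T)-\Sigma(s))/x}.
\]
In particular, no subsequence of $\Theta$ is tight in the space of continuous paths of finite measures with the weak topology.
\end{description}
\end{thm}

Take $M(0)$ diagonal, with distinct, uniformly bounded entries whose empirical measures converge. Then (H) holds and $\Theta(0)=\Xi(0)/N\to0$. So (iii) disproves the conjecture for $\Theta$, while (ii) gives a form in which it is true.

\begin{rem}
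At a fixed time the overlaps have polynomial size. In the Ginibre bulk, $\cO_{jj}/N$ has an inverse gamma limit law \cite{BD20,Fyo18}, whose universality is proved in \cite{Osm}. Bounds for deformed ensembles are given in \cite{CEHS,EJ}. The closest dynamical work known to us is that of Bourgade, Cipolloni and Huang \cite{BCH}. They find the fluctuations of $\Xi$ for i.i.d.\ initial matrices and, at equilibrium, the time-averaged correlations of the overlaps. These results do not concern maxima along a path. Convergence of $\Xi(t)$ at a fixed time to the Brown measure of a circular perturbation goes back to \'Sniady \cite{Sni}; see \cite{BYZ} for the limiting FK determinant.
\end{rem}

\begin{rem}
Bauer and Bernard \cite{BB} obtained Poisson spikes for scalar SDEs with strong noise by a time change to reflecting BM; see also \cite{BCCNP}. Lemma \ref{lem:reflect} is a version of their idea. Most of our work goes into finding suitable scalar local martingales in the matrix problem and comparing them with the overlaps uniformly in time. The use of distances to degenerate matrices goes back to Wilkinson \cite{Wil} and Demmel \cite{Dem}. The stopping argument for Theorem \ref{thm:tail} is standard for strict local martingales \cite{ELY}. The map $A\mapsto\cO$ is, up to transposition, the relative gain array studied in \cite{JS}. A change between sizes three and four, like that in Theorem \ref{thm:closure}, is known in the recovery of a unitary matrix from its moduli \cite{AMM}.
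\end{rem}

Section \ref{sec:prelim} treats deterministic matrices. Section \ref{sec:uniform} contains the estimates that are uniform in time. The theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:future} lists remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Two sets of degenerate matrices}

Let $N\ge2$. Let $\Omega$ be the set of matrices with a multiple eigenvalue. Let $\Omega'=\Omega_1\cup\Omega_2$, where $\Omega_1$ consists of the matrices with at most $N-2$ distinct eigenvalues and $\Omega_2$ of those with an eigenspace of dimension at least two. Distances between matrices refer to the operator norm.

\begin{lem}\label{lem:algebraic}
Each of $\Omega,\Omega_1,\Omega_2$ is defined by polynomials of degree at most $N^2$. Their complex codimensions are at least $1,2,2$, respectively.
\end{lem}

\begin{proof}
The set $\Omega$ is the zero set of the discriminant. The number of distinct eigenvalues of $\sm$ is the rank of $(\Tr\sm^{j+k})_{0\le j,k<N}$, so the minors of order $N-1$ of this matrix define $\Omega_1$. The set $\Omega_2$ is defined by the linear dependence of $I,\sm,\dots,\sm^{N-1}$. This gives the degrees.

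Matrices with a given characteristic polynomial form finitely many similarity classes. Each class has dimension at most $N^2-N$, and strictly less if it lies in $\Omega_2$. Monic polynomials with at most $k$ distinct roots form a set of dimension $k$. Take $k=N-2$ for $\Omega_1$ and $k=N-1$ for $\Omega_2$.
\end{proof}

\subsection{Spectral projections away from $\Omega'$}

\begin{lem}\label{lem:structure}
There is an absolute constant $\kappa$ with the following property. Let $0<\delta\le1/N$, and let $\sm\notin\Omega$ satisfy $\|\sm\|\le1/\delta$ and $\dist(\sm,\Omega')\ge\delta$. Let $\lambda_a,\lambda_b$ be a closest pair of eigenvalues and $g=|\lambda_a-\lambda_b|$.
\begin{description}
\item[\rm(i)] There are disjoint closed discs of a common radius $\varrho\in[\delta^\kappa,\delta]$ such that every eigenvalue lies within $\varrho/2$ of a center. Each disc contains one eigenvalue, except possibly one disc which contains exactly $\lambda_a$ and $\lambda_b$. Outside their interiors, $\|(z-\sm)^{-1}\|\le\delta^{-\kappa}$.
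\item[\rm(ii)] We have $\|P_a+P_b\|\le\delta^{-\kappa}$ and $\|P_j\|\le\delta^{-\kappa}$ for $j\ne a,b$. For $j=a,b$ we have $\delta/(2g)\le\|P_j\|\le\delta^{-\kappa}/g$.
\item[\rm(iii)] $\dist(\sm,\Omega)\le2g^2/\delta$.
\end{description}
\end{lem}

\begin{proof}
Since $1/\delta\ge N\ge2$, absolute constants and powers of $N$ can be absorbed into powers of $1/\delta$.

We begin with Wilkinson's observation. Suppose that an $n\times n$ matrix $\mb$ has distance at least $\eta$ from the matrices with a multiple eigenvalue. Changing a diagonal entry of its Schur form shows that its eigenvalues are $\eta$-separated. In a Schur form $\left(\begin{smallmatrix}\lambda&x\\0&\mb'\end{smallmatrix}\right)$, the least singular value of $\mb'-\lambda$ is at least $\eta$. The projection for $\lambda$ has the single nonzero row $(1,x(\lambda-\mb')^{-1})$, so its norm is at most $1+\|\mb\|/\eta$. Hence
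\begin{equation}\label{eq:Wilk}
\|(z-\mb)^{-1}\|\le\frac{n(1+\|\mb\|/\eta)}{\dist(z,\spec\mb)}.
\end{equation}

(i) Let $\varepsilon=\delta^{\kappa_0+1}$, with an absolute constant $\kappa_0\ge1$ chosen below. If $\dist(\sm,\Omega)\ge\varepsilon$, take discs of radius $\varepsilon/4$ around the eigenvalues and use \eqref{eq:Wilk}.

Otherwise choose $\sm'\in\Omega$ with $\|\sm-\sm'\|<\varepsilon$, so that $\dist(\sm',\Omega')\ge\delta/2$. Put $\sm'$ in a Schur form whose leading $2\times2$ block has a double eigenvalue $\lambda$. Call the other diagonal block $\mb$; it is absent if $N=2$. A perturbation of $\mb$ which creates a multiple eigenvalue, or the eigenvalue $\lambda$, takes $\sm'$ into $\Omega_1$. Thus \eqref{eq:Wilk} applies to $\mb$ with $\eta=\delta/2$, and the $N-1$ distinct eigenvalues of $\sm'$ are $\delta/2$-separated. Center the discs at these points, with $\varrho=\delta/8$.

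Block inversion gives $\|(z-\sm')^{-1}\|\le\delta^{-\kappa_0}$ when $\dist(z,\spec\sm')\ge\varrho/2$. Here $\kappa_0$ is absolute, since we have only used $\varepsilon\le\delta/2$. By the Neumann series, twice this bound holds for every matrix on the segment from $\sm'$ to $\sm$. The number of eigenvalues within $\varrho/2$ of each center is therefore constant along the segment. The two eigenvalues which share a disc are the closest pair.

(ii), (iii) Contour integration gives the first two bounds in (ii). The identity $(\sm-\lambda_b)(P_a+P_b)=(\lambda_a-\lambda_b)P_a$ gives the upper bound for $P_a$, and likewise for $P_b$.

Now take a Schur form of $\sm$ with leading block $\left(\begin{smallmatrix}\lambda_a&c\\0&\lambda_b\end{smallmatrix}\right)$. Replacing this block by $\lambda_bI$ produces a matrix in $\Omega_2$, so $g+|c|\ge\delta$. On the corresponding invariant plane, $P_a$ and $P_b$ have norm $(1+|c|^2/g^2)^{1/2}\ge\delta/(2g)$. If $g\le\delta/2$, then $|c|\ge\delta/2$, and inserting $-(\lambda_a-\lambda_b)^2/(4c)$ in position $(2,1)$ creates a double eigenvalue. If $g>\delta/2$, then $\dist(\sm,\Omega)\le g\le2g^2/\delta$.
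\end{proof}

\section{Uniform estimates for the eigenvalue process}\label{sec:uniform}

Constants $C$ may depend on $s$, $T$, $\sup_N\|M(0)\|$, and the test functions or compact sets under discussion, but not on $N$. From Section \ref{sec:FK} to the end of this section we assume (H).

\subsection{Distance from the degenerate matrices}

\begin{lem}\label{lem:tube}
For any $M(0)$, $t\in[s,T+1]$, $\varepsilon>0$ and $0<\delta\le1$,
\[
\P(\dist(M(t),\Omega)\le\varepsilon)\le CN^{10}\varepsilon^2,\qquad
\P\Big(\min_{s\le u\le T}\dist(M(u),\Omega')\le\delta\Big)\le CN^{22}\delta^2 .
\]
\end{lem}

\begin{proof}
We use a theorem of Basu and Lerario \cite[Theorem 1.1]{BL}. Suppose that a real algebraic subset of $\R^n$ has dimension at most $n-k$ and is defined by polynomials of degree at most $d$. Then a uniform point of any ball of radius $R$ lies within Euclidean distance $\varepsilon$ of it with probability at most $4e(4nd\varepsilon/R)^k$, provided that $\varepsilon\le R/((4d+1)(n-k))$. For $k\le4$ the proviso can be dropped, since otherwise the bound exceeds one.

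Take $n=2N^2$ and $d=N^2$. The law of $M(t)$ is a mixture of uniform laws on balls centered at $M(0)$, with $R^2$ distributed as $(t/2N)\chi^2_{n+2}$. Thus $\E R^{-k}\le CN^{k/2}$ for $k=2,4$. The Euclidean norm is at most $\sqrt N\|\cdot\|$. Lemma \ref{lem:algebraic} now gives the first assertion, and also
\[
\P(\dist(M(t),\Omega')\le\varepsilon)\le CN^{20}\varepsilon^4.
\]

Let $\tau$ be the first time $u\ge s$ with $\dist(M(u),\Omega')\le\delta$. Given $\tau\le T$, the squared Euclidean norm of $M(\tau+u)-M(\tau)$ has mean $Nu$. For each $u\le\delta^2$ it is therefore at most $2N\delta^2$ with probability at least $1/2$. Consequently
\[
\frac{\delta^2}2\P(\tau\le T)\le\int_s^{T+1}\P\big(\dist(M(t),\Omega')\le3\sqrt N\delta\big)dt\le CN^{22}\delta^4.\qedhere
\]
\end{proof}

\subsection{The regularized FK determinant}\label{sec:FK}

Put $\Psi(t,z,r)=\psi(z,r;M(t))$ and, for $r\ge0$,
\[
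\Phi_N(t,z,r)=\sup_{y>0}\Big\{\psi(z,r+y;M(0))-\frac{y^2}{2t}\Big\},\qquad U_N(t,z)=\Phi_N(t,z,0).
\]
Define $\Phi$ in the same way from $\psi_0$, so that $U=\Phi|_{r=0}$. Since $0\le\partial_r\psi\le1/r$, the supremum can be restricted to $y\le\sqrt t$. It follows that
\begin{equation}\label{eq:Phi}
0\le\Phi_N(t,z,r)-U_N(t,z)\le r(r+\sqrt t)/t,
\end{equation}
and the same holds for $\Phi-U$. The functions $\psi(\cdot,\cdot;M(0))$ are uniformly Lipschitz on compact subsets of $\C\times(0,\infty)$. Hence $\Phi_N\to\Phi$ locally uniformly for $r>0$. By \eqref{eq:Phi}, $U$ is continuous and $U_N\to U$ locally uniformly on $(0,\infty)\times\C$.

The function $x\mapsto\psi_0(z,\sqrt x)$ is the integral of $\frac12\log(y+x)$ against a compactly supported probability measure in $y\ge0$. It is strictly concave, so $r_*\in[0,\sqrt t]$ is unique. As $\psi_0$ is upper semicontinuous on $\C\times[0,\infty)$ and $U$ is continuous, limits of maximizers are maximizers. Thus $r_*$ is continuous. It vanishes for $|z|>\sup_N\|M(0)\|+\sqrt t$. Comparing the maxima at two nearby times gives
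\begin{equation}\label{eq:Ut}
\partial_tU=\frac{r_*^2}{2t^2}=\frac\pi2\,\theta .
\end{equation}

\begin{lem}\label{lem:FK}
Let $r_N=N^{-1/4}$. For fixed $t,r>0$ and $z$, we have $\Psi(t,z,r)\to\Phi(t,z,r)$ almost surely. There is a constant $K$ such that, for every $R$, the bounds
\[
\|M(t)\|\le K,\qquad|\Psi(t,z,r)-U_N(t,z)|\le Cr_N
\]
hold for all $t\in[s,T]$, $|z|\le R$ and $r\in\{r_N,2r_N\}$, outside events whose probabilities are summable in $N$.
\end{lem}

\begin{proof}
The vector of singular values is $1$-Lipschitz in the Euclidean norm of the matrix. So $\psi$ and $\partial_r\psi$ have Lipschitz constants at most $1/(2r\sqrt N)$ and $1/(r^2\sqrt N)$. Gaussian concentration and the Poincar\'e inequality give
\begin{equation}\label{eq:conc}
\P(|\Psi-\E\Psi|>x)\le2e^{-4N^2r^2x^2/t},\qquad {\rm Var}(\partial_r\Psi)\le\frac t{2N^2r^4}.
\end{equation}
By the SPDE of \cite{EKY} for the logarithmic FK determinant, $\Psi-\frac12\int(\partial_r\Psi)^2dt$ is a local martingale. It is a martingale, because $\psi$ has a bounded gradient in $\sm$. Therefore, for fixed $z$, the function $h=\E\Psi$ satisfies
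\[
\partial_th=\tfrac12(\partial_rh)^2+e_N,\qquad0\le e_N\le t/(4N^2r^4).
\]
Along a positive $C^1$ path $\gamma$ on $[0,t]$ with $\gamma(t)=r$,
\[
\frac d{du}h(u,\gamma(u))=\tfrac12(\partial_rh+\dot\gamma)^2-\tfrac12\dot\gamma^2+e_N .
\]
Straight paths give $h\ge\Phi_N$. For the converse, solve $\dot\gamma=-\partial_rh$ backwards from time $t$. Since $0\le\partial_rh\le1/\gamma$, the solution exists on $[0,t]$ and satisfies $\gamma\ge r$. Using $\int_0^t\dot\gamma^2\ge(\gamma(0)-r)^2/t$, we obtain
\[
0\le\E\Psi-\Phi_N\le t^2/(8N^2r^4).
\]
With \eqref{eq:conc}, this proves the first assertion.

For the second, apply \eqref{eq:conc} with $x=r_N$, together with \eqref{eq:Phi}, on a grid of mesh $N^{-4}$ in $(t,z)$. The standard Gaussian norm bound gives $\|M(t)\|\le K-1$ at the grid times, except with exponentially small probability. With a similar exception, no real coordinate of $M$ moves by more than $N^{-2}$ between grid times, so $M$ moves by at most $\sqrt2/N$. Finally, $\psi$ is $(2r)^{-1}$-Lipschitz in $z$ and in the operator norm.
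\end{proof}

\subsection{Gaps, overlaps, and the logarithmic potential}

Let $\cG_N$ be the event that $\|M(t)\|\le K$ and $\dist(M(t),\Omega')\ge N^{-12}$ for all $t\in[s,T]$. By Lemmas \ref{lem:tube} and \ref{lem:FK}, almost surely it occurs for all large $N$. On $\cG_N$ we apply Lemma \ref{lem:structure} with $\delta=N^{-12}$. Let $\chi_j(t)$ be the indicator of $j\in\{a,b\}$, for a choice of closest pair at time $t$. Then, uniformly in $j$ and $t$,
\begin{equation}\label{eq:Ogap}
\log\cO_{jj}(t)=-2\chi_j(t)\log g(t)+O(\log N).
\end{equation}
Lemma \ref{lem:structure}(iii) and Lemma \ref{lem:tube} also give
\begin{equation}\label{eq:smallgap}
\P(\cG_N,\ g(t)\le x)\le CN^{34}x^4,\qquad x>0,\ t\in[s,T].
\end{equation}
In particular,
\begin{equation}\label{eq:fixed}
N^{-2}\log\cO_{\max}(t)\to0\quad\text{in probability for each fixed }t\in[s,T].
\end{equation}
Define
\[
Y_j(t)=\frac1N\sum_{k\ne j}\log|\Lambda_j(t)-\Lambda_k(t)|.
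\]
By \eqref{eq:Lambda} and the harmonicity of $\log|z|$, these are continuous local martingales.

\begin{prop}\label{prop:Y}
Each $\mu_t$ is a probability measure with logarithmic potential $U(t,\cdot)$, and $t\mapsto\mu_t$ is weakly continuous. Theorem \ref{thm:measures}{\rm(i)} and \eqref{eq:mass} hold. Almost surely, uniformly in $j$ and $t\in[s,T]$,
\begin{equation}\label{eq:Y}
Y_j(t)=U(t,\Lambda_j(t))+\frac{\chi_j(t)}N\log g(t)+o(1).
\end{equation}
\end{prop}

\begin{proof}
Let $|z|\le R$, with $z$ outside the open discs of Lemma \ref{lem:structure}. The singular values $\sigma_k$ of $M(t)-z$ are at least $N^{-12\kappa}$. We use $\log(1+x)\le(1+\log(1+x))\,x/(1+x)$, and then the convexity of $\Psi$ in $\log r$. For $r=r_N$ this gives
\begin{align*}
0\le\Psi(t,z,r)-\frac1N\log|\det(M(t)-z)|
&\le\frac{C\log N}N\sum_k\frac{r^2}{\sigma_k^2+r^2}=C(\log N)\,r\partial_r\Psi\\
&\le C(\log N)\big(\Psi(t,z,2r)-\Psi(t,z,r)\big).
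\end{align*}
The last expression is $O(r_N\log N)$ by Lemma \ref{lem:FK}. Hence, almost surely and uniformly in these $(t,z)$,
\begin{equation}\label{eq:det}
\frac1N\sum_k\log|z-\Lambda_k(t)|=U(t,z)+o(1).
\end{equation}
On the boundary of the disc containing $\Lambda_j$, the one or two terms belonging to that disc are $O(N^{-1}\log N)$. The sum of the other terms is harmonic in the disc. The maximum principle and the uniform continuity of $U$ give \eqref{eq:Y}. Here we note that $\log g=O(\log N)$ if the closest pair occupies two discs.

The discs have total area $o(1)$, and the left side of \eqref{eq:det} is bounded in $L^2_{\rm loc}(\C)$. Along any sequence $t_N\to t$ it therefore converges to $U(t,\cdot)$ in $L^1_{\rm loc}$. All eigenvalues lie in $|z|\le K$, so $\Xi(t_N)\to\mu_t$ weakly and $\mu_t$ is a probability measure. Its potential equals $U(t,\cdot)$ almost everywhere, hence everywhere by taking averages over small discs. Continuity of $U$ gives weak continuity of $\mu_t$. Theorem \ref{thm:measures}(i) follows.

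By the symmetry of the logarithmic kernel,
\begin{equation}\label{eq:Sigma}
\Sigma(t')-\Sigma(t)=\bra\mu_t+\mu_{t'},\,U(t',\cdot)-U(t,\cdot)\ket .
\end{equation}
With \eqref{eq:Ut} this gives $\Sigma'(t)=\pi\bra\mu_t,\theta(t,\cdot)\ket$, which is the equality in \eqref{eq:mass}.

It remains to prove positivity. Weyl's inequalities between eigenvalues and singular values give $\Psi(s,z,r)\ge\frac12\bra\Xi(s),\log(|z-\cdot|^2+r^2)\ket$, and this passes to the limit. Also $U(T,z)\ge\Phi(s,z,r)-r^2/(2(T-s))$, because $(r+y)^2/T\le y^2/s+r^2/(T-s)$. Since $U$ is nondecreasing in time, \eqref{eq:Sigma} yields
\[
\frac{\Sigma(T)-\Sigma(s)}{r^2}\ge\frac1{2r^2}\iint\log\Big(1+\frac{r^2}{|z-\zeta|^2}\Big)\mu_s(dz)\mu_s(d\zeta)-\frac1{2(T-s)}.
\]
As $r\downarrow0$, the first term on the right increases to $\frac12\iint|z-\zeta|^{-2}d\mu_sd\mu_s$. Partitioning the support into $O(\varepsilon^{-2})$ sets of diameter at most $\varepsilon$ shows that $\mu_s^{\otimes2}(|z-\zeta|\le\varepsilon)\ge c\varepsilon^2$ for small $\varepsilon$. So this integral is infinite, and $\Sigma(T)>\Sigma(s)$.
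\end{proof}

\subsection{Time integrals of the overlaps}

\begin{prop}\label{prop:Theta}
The convergence in Theorem \ref{thm:measures}{\rm(ii)} holds.
\end{prop}

\begin{proof}
On $\cG_N$ all the measures are positive and supported in a fixed disc. By uniform approximation on short time intervals, it suffices to treat a time-independent $\phi\in C_c^\infty(\C)$ with $\phi\ge0$. Put $f=\frac2\pi\,\phi*\log|\cdot|$, so that $\nabla^2f=4\phi$. By \eqref{eq:Lambda},
\[
\bra\Xi(t)-\Xi(s),f\ket=X(t)+\int_s^t\bra\Theta(u),\phi\ket du
\]
with a continuous local martingale $X$. By Proposition \ref{prop:Y} and \eqref{eq:Ut}, the left side converges uniformly to the Lipschitz function $\int_s^t\int\phi\theta\,dm\,du$. We must show that $X\to0$ uniformly in probability.

Divide $[s,T]$ into $n$ equal intervals $[t_i,t_{i+1}]$. On each of them put $w(t)=X(t)-\min_{[t_i,t]}X$. Since the drift is nonnegative, with probability tending to one we have $w<C/n$ on all the intervals, where $C$ is independent of $n$. The process $w^2-(\bra X\ket_t-\bra X\ket_{t_i})$ is a local martingale. If we stop it when $w$ reaches $C/n$, the stopped increment of $\bra X\ket$ thus has mean at most $C^2/n^2$. Summing over $i$ gives
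\[
\limsup_{N\to\infty}\P(\bra X\ket_T>\varepsilon)\le C^2/(n\varepsilon).
\]
As $n$ is arbitrary, $\bra X\ket_T\to0$ in probability, and so does $\sup|X|$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:closure}}

The case $N=1$ is trivial. For $N\ge2$, let $\cX$ be the set of pairs $(\sm,\blambda)$, where $\sm\notin\Omega$ and $\blambda$ is an ordering of its eigenvalues. This is a covering of $\C^{N\times N}\setminus\Omega$, and we give it the lifted Euclidean metric. It is connected, being a continuous image of the product of $GL_N(\C)$ and the set of $N$-tuples of distinct points. The process $\xi(t)=(M(t),\bLambda(t))$ is a BM on $\cX$, run at constant speed. The heat kernel of a connected manifold is positive, so for $t>s$ the law of $\xi(t)$ is equivalent to the volume measure. For $t=s$ it is absolutely continuous.

Unitary conjugations and transposition are isometries of $\cX$ which preserve the map $\Pi=(\blambda,\cO)$. Let $[A]$ be the class of $A$ under the rescalings $A_{jk}\mapsto\overline{c_j}c_kA_{jk}$. By the polar decomposition of $S$, the pair $(\blambda,[A])$ determines $\sm$ up to unitary conjugation. Transposition replaces $A$ by $\overline{A^{-1}}$.

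Suppose that a smooth map on $\cX$ is invariant under a group of these isometries and separates its orbits on an open set of full measure. Then the image of $\xi$ under this map is closed and Markov. Indeed, its drift, cross-variations and transition probabilities are invariant Borel functions of the current point of $\cX$. On that open set they factor through the map. The factors can be taken Borel, since a continuous map on a $\sigma$-compact metric space has a Borel section.

\medskip\noindent\textit{The enlarged system.}
Outside a closed null set, no entry of $A$ or $A^{-1}$ vanishes. We can then rescale so that $A_{1k}=1$ for all $k$, and
\[
\frac{\cO_{jk}\cO_{11}}{\cO_{jk11}}=\frac{A_{kj}A_{11}}{A_{k1}A_{1j}}=A_{kj}.
\]
Thus the enlarged system separates unitary orbits.

\medskip\noindent\textit{The cases $N=2,3$.}
For $N=2$, the number $\cO_{11}=A_{11}A_{22}/\det A$ determines $[A]$. For $N=3$ and a permutation $\sigma$, put $p_\sigma=\sgn(\sigma)\prod_kA_{k\sigma(k)}/\det A$. Then
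\[
\cO_{jk}=\sum_{\sigma(k)=j}p_\sigma,\qquad\sum_\sigma p_\sigma=1,\qquad
\prod_{\sigma\ \rm even}p_\sigma+\prod_{\sigma\ \rm odd}p_\sigma=0 .
\]
The only linear relation among the six permutation matrices is their alternating sum. So any other vector of this kind with the same $\cO$ is $(p_\sigma+x\sgn\sigma)$, where
\[
\prod_{\sigma\ \rm even}(p_\sigma+x)+\prod_{\sigma\ \rm odd}(p_\sigma-x)=0.
\]
This is a monic quadratic equation in $x$. If we normalize $A_{jj}=1$, the ratios $p_\sigma/p_{\rm id}$ give the moduli $|A_{jk}|$ and the product $A_{12}A_{23}A_{31}$, which determine $[A]$. Hence at most two classes have a given $\cO$.

For $A_{jj}=1$, $A_{12}=A_{23}=1/2$ and $A_{13}=0$, the value of $p_{\rm id}$ is $2$ at $A$ and $9/4$ at $\overline{A^{-1}}$. By analyticity the two values differ outside a closed null set. There the two classes are exactly $[A]$ and $[\overline{A^{-1}}]$. So $\Pi$ separates the orbits of the group generated by unitary conjugations and transposition.

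\medskip\noindent\textit{The case $N\ge4$.}
By \eqref{eq:Lambda} and \eqref{eq:mart}, $\bra d\cO_{22},d\overline{\Lambda_4}\ket_t=q(\xi(t))dt$, where
\begin{equation}\label{eq:q}
q=\frac1N\sum_{\ell\ne2}\frac{\cO_{22\ell4}+\cO_{\ell224}}{\lambda_2-\lambda_\ell}.
\end{equation}
We construct two points at which $\Pi$ agrees and $q$ does not. For small $\varepsilon>0$, use the following local coordinates for $[A]$:
\[
A_{jj}=1,\qquad A_{1k}=\varepsilon^2x_k\ \ (k\ge2),\qquad A_{jk}=\varepsilon^3y_{jk}\ \ (2\le j<k),
\]
with $x_k>0$, $y_{jk}\in\C$ and $y_{kj}=\overline{y_{jk}}$. The Neumann series for $A^{-1}$ gives
\[
\cO_{1k}=-\varepsilon^4x_k^2+O(\varepsilon^7),\qquad
\cO_{jk}=-\varepsilon^6|y_{jk}|^2+\varepsilon^7x_jx_k\overline{y_{jk}}+O(\varepsilon^9),
\]
\begin{equation}\label{eq:residue}
\cO_{2234}+\cO_{3224}=-2i\varepsilon^9\,{\rm Im}(y_{23}y_{34}y_{42})+O(\varepsilon^{10}).
\end{equation}
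The $(N-1)^2$ real numbers
\[
H_\varepsilon(x,y)=\Big((-\varepsilon^{-4}{\rm Re}\,\cO_{1k})_{k\ge2},\ (-\varepsilon^{-6}{\rm Re}\,\cO_{jk},\,-\varepsilon^{-7}{\rm Im}\,\cO_{jk})_{2\le j<k}\Big)
\]
are coordinates on the affine space of Hermitian matrices with row sums $1$. The map $H_\varepsilon$ extends analytically to $\varepsilon=0$, with
\[
H_0=\big((x_k^2),\ (|y_{jk}|^2,\ x_jx_k\,{\rm Im}\,y_{jk})\big).
\]
This is a local diffeomorphism wherever all ${\rm Re}\,y_{jk}\ne0$.

Consider the two points with $y_{23}=\pm1$, $y_{34}=1+i$, and all other coordinates equal to $1$. They have the same image under $H_0$. By the implicit function theorem, for small $\varepsilon$ there are points within $O(\varepsilon)$ of them at which $H_\varepsilon$ is a local diffeomorphism and takes the same value. At these points \eqref{eq:residue} equals $\mp2i\varepsilon^9+O(\varepsilon^{10})$. Fix such an $\varepsilon$. Choose distinct $\lambda_j$ with $\lambda_3$ so close to $\lambda_2$ that the two values of \eqref{eq:q} differ.

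We have found $\xi^\pm\in\cX$ with $\Pi(\xi^+)=\Pi(\xi^-)$ and $q(\xi^+)\ne q(\xi^-)$. The map $\Pi$ is a submersion at both points, since $(\blambda,A)\mapsto A^{1/2}{\rm diag}(\blambda)A^{-1/2}$ realizes our coordinates smoothly. Suppose that $q=h\circ\Pi$ almost everywhere. By Fubini's theorem in the two submersion charts, $h$ would be close to both $q(\xi^+)$ and $q(\xi^-)$ almost everywhere near their common image. This is impossible, so $(\bLambda,\cO)$ is not closed.

Finally, let $s<t<T$. As $q(\xi(\cdot))$ is continuous, $q(\xi(t))$ is both the left and the right derivative of a cross-variation of $(\bLambda,\cO)$. It is therefore measurable with respect to both the past and the future of this process, up to null sets. If the process were Markov, $q(\xi(t))$ would be conditionally independent of itself given $\Pi(\xi(t))$. It would then be a function of $\Pi(\xi(t))$, which we have excluded. \qed

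\subsection{Proof of Theorem \ref{thm:tail}}

Here constants may depend on $N$ and $M(0)$. The process $X=\log|D|=N\sum_jY_j$ is a continuous local martingale on $[s,T]$. The supremum of its positive part is integrable. Since $|D(t)|\ge\dist(M(t),\Omega)^{N(N-1)}$, Lemma \ref{lem:tube} shows that each $X(t)$ is integrable.

For $x>0$ let $\tau_x=\inf\{t\ge s:X(t)\le-x\}$. The stopped process is dominated by an integrable variable, and hence
\[
\E X(s)=\E[X(T);\tau_x>T]-x\,\P(\tau_x\le T)+\E[X(s)+x;X(s)\le-x].
\]
Letting $x\to\infty$, we get
\begin{equation}\label{eq:default}
x\,\P\Big(\min_{[s,T]}X\le-x\Big)\to\E X(T)-\E X(s).
\end{equation}
As a function of the matrix, $\log|D|$ is subharmonic. It is not harmonic, because the discriminant has zeros. Its Laplacian is thus a nonzero positive measure. The derivative of $\E X(t)$ is $1/(4N)$ times the integral of the Gaussian density against this measure. So the limit in \eqref{eq:default} is positive.

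Put $\delta=1/\log R$. By Lemma \ref{lem:tube} and the Gaussian tail of $\max_t\|M(t)\|$, Lemma \ref{lem:structure} applies throughout $[s,T]$ except with probability $O(\delta^2)=o(1/\log R)$. When it applies, all gaps other than the smallest lie in $[\delta^\kappa,2/\delta]$, and
\[
\log\cO_{\max}=-2\log g+O(\log\log R)=-X+O(\log\log R).
\]
Now \eqref{eq:default} gives \eqref{eq:tail}.

The process $\Tr\cO$ is the sum of the squared moduli of the entries of the local martingales $P_j$. Hence $\Tr\cN$ is nondecreasing. The bound $\|P_j\|\le1+\|M\|/\dist(M,\Omega)$ from the proof of Lemma \ref{lem:structure}, with Lemma \ref{lem:tube}, shows that the tails of $\Tr\cO(s)$ and $\Tr\cO(T)$ are $O(R^{-c})$ for some $c>0$. We have
\[
\max_t\Tr\cO(t)\le\Tr\cO(T)+2\max_t|\Tr\cM(t)|.
\]
If $\Tr\cM$ were a martingale, Doob's inequality would give a polynomially decaying tail for the left side, contradicting \eqref{eq:tail}. Optional stopping, after localization, also gives
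\[
\P\Big(\max_t\Tr\cO(t)\ge R\Big)\le\P(\Tr\cO(s)>\sqrt R)+\frac{\sqrt R+\E\Tr\cN(T)}R .
\]
So $\E\Tr\cN(T)<\infty$ leads to the same contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main} (i) and (iii)}

Recall that $\max_{[0,u]}\beta-\beta(u)$ is a reflecting BM when $\beta$ is a standard BM. By It\^o's excursion theory, it stays below $x$ until $\beta$ first reaches $\ell\ge0$ with probability $e^{-\ell/x}$ \cite[Chapters VI and XII]{RY}.

\begin{lem}\label{lem:reflect}
Let $F$ be deterministic, continuous and nondecreasing on $[s,T]$, with $F(s)=0$. Let $X_N$ be continuous local martingales with $X_N(s)=0$, and let $Z_N\ge0$. Suppose that, in probability, $Z_N(t)\to0$ for each $t$ and $\sup_t|Z_N-F+X_N|\to0$. Write $X_N(t)=\beta_N(\bra X_N\ket_t)$ by the Dambis--Dubins--Schwarz theorem, and define $L_N,Q_N$ as in Theorem \ref{thm:main}. Then, in probability,
\[
\sup_t|L_N(\bra X_N\ket_t)-F(t)|\to0,\qquad\sup_t|Z_N(t)-Q_N(\bra X_N\ket_t)|\to0.
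\]
Moreover, $\P(\sup_tZ_N\le x)\to e^{-F(T)/x}$ for every $x>0$.
\end{lem}

\begin{proof}
Since $Z_N\ge0$, we have $\max_{[s,t]}X_N\le F(t)+o(1)$. Also $X_N(t)\to F(t)$ for each $t$. Thus $L_N(\bra X_N\ket_t)=\max_{[s,t]}X_N$ converges to $F(t)$. The convergence is uniform, because these functions are monotone and $F$ is continuous. The second limit follows by subtracting $X_N$. For every $\varepsilon>0$, with probability tending to one, $\bra X_N\ket_T$ lies between the times at which $\beta_N$ first reaches $(F(T)-\varepsilon)_+$ and $F(T)+\varepsilon$. The excursion formula gives the last assertion.
\end{proof}

Average \eqref{eq:Y} over $j$, and use Theorem \ref{thm:measures}(i) with $\phi=U$ and \eqref{eq:Ogap}. Almost surely, uniformly in $t$,
\[
\frac{\log|D(t)|}{N^2}=\Sigma(t)+\frac{2\log g(t)}{N^2}+o(1)=\Sigma(t)-\frac{\log\cO_{\max}(t)}{N^2}+o(1).
\]
In view of \eqref{eq:fixed}, Lemma \ref{lem:reflect} applies with
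\[
Z_N=N^{-2}\log\cO_{\max},\qquad F=\Sigma-\Sigma(s),\qquad X_N=N^{-2}\log|D/D(s)|.
\]
Since $dX_N=2N^{-2}{\rm Re}\sum_{j\ne\ell}d\Lambda_j/(\Lambda_j-\Lambda_\ell)$, equation \eqref{eq:Lambda} gives $\bra X_N\ket=\alpha_N$. This proves (i).

On $\cG_N$, the matrices $P_a+P_b$ and $P_j$, $j\ne a,b$, have norm at most $N^{12\kappa}$. Substituting $P_b=-P_a+(P_a+P_b)$ in $\cO_{jk}=\Tr(P_jP_k^\dagger)$ shows that the entries of $\cO-\cO_{aa}(e_a-e_b)(e_a-e_b)^{\rm t}$ are bounded by $N^C\|P_a\|$. The same then holds for $\cO_{\max}-\cO_{aa}$. This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:main} (ii)}

Since $\log\cO_{jj}\ge0$, both sides of \eqref{eq:main} are monotone in $f$. On $[s,T]\times\{|z|\le K\}$ we can bound $f$ above and below by nonnegative smooth functions whose $\nu$-integrals are arbitrarily close. So we assume that $f$ is smooth with compact support. Put $f_j(t)=f(t,\Lambda_j(t))$ and
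\[
Z_N(t)=N^{-2}\max_jf_j(t)\log\cO_{jj}(t),\qquad F(t)=\int_{[s,t]\times\C}f\,d\nu .
\]
By \eqref{eq:fixed} and Lemma \ref{lem:reflect}, it suffices to find continuous local martingales $X_N$, starting at $0$, with $\sup|Z_N-F+X_N|\to0$ in probability. We use a small parameter $\eta\in(0,1)$. Constants $C$ do not depend on it, and $N\to\infty$ is taken first.

\medskip\noindent\textit{Step 1: a semimartingale close to $Z_N$.}
Convolve $U$ with a smooth probability kernel in $(t,z)$. Choose its radius below $\min(\eta,s/2)$ and so small that $U$ changes by at most $\eta$ on $[s,T]\times\{|z|\le K\}$. Add $2\eta$ and call the result $V$. Then $\partial_tV\ge0$ and $\nabla^2V\ge0$, and $\eta\le V-U\le3\eta$ on that set. Define
\[
W_j(t)=V(t,\Lambda_j(t))-Y_j(t),\qquad H(t)=\frac1N\sum_jf_j(t)W_j(t).
\]
By \eqref{eq:Y} and $g\le2K$, almost surely for large $N$, and for all $j$ and $t$,
\begin{equation}\label{eq:W}
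W_j(t)\ge0,\qquad\text{and}\qquad W_j(t)\le5\eta\ \text{ whenever }g(t)\ge e^{-\eta N}.
\end{equation}
Moreover, $H=-N^{-2}(f_a+f_b)\log g+O(\eta)$. Since $|f_a-f_b|\le Cg$, equation \eqref{eq:Ogap} gives
\begin{equation}\label{eq:HZ}
\sup_t|H-Z_N|\le C\eta+o(1).
\end{equation}

\medskip\noindent\textit{Step 2: the main drift.}
As $Y_j$ is a local martingale, $W_j$ has the drift
\[
b_j=\partial_tV(t,\Lambda_j)+\frac{\cO_{jj}}{4N}\nabla^2V(t,\Lambda_j)\ge0 .
\]
It\^o's product rule gives
\begin{equation}\label{eq:H}
H(t)-H(s)=-X_{N,\eta}(t)+B_f(t)+E_1(t)+E_2(t),
\end{equation}
where $X_{N,\eta}$ is a continuous local martingale and
\begin{gather*}
B_f(t)=\frac1N\sum_j\int_s^tf_jb_j\,du,\qquad E_2(t)=\frac1N\sum_j\int_s^t d\bra f_j,W_j\ket_u,\\
E_1(t)=\frac1N\sum_j\int_s^tW_j\Big(\partial_tf+\frac{\cO_{jj}}{4N}\nabla^2f\Big)(u,\Lambda_j)\,du .
\end{gather*}
By Propositions \ref{prop:Y} and \ref{prop:Theta}, $B_f$ converges uniformly in probability to
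\[
F_\eta(t)=\int_s^t\Big(\int f\,\partial_tV\,d\mu_u+\frac14\int f\,\theta\,\nabla^2V\,dm\Big)du .
\]
As $\eta\to0$, $\partial_tV\to\pi\theta/2$ locally uniformly. The measures $\nabla^2V(u,\cdot)\,m$ have mass $2\pi$ and converge weakly to $2\pi\mu_u$. Since $\theta$ is continuous, each of the two terms tends to $F/2$, and $F_\eta\to F$ uniformly.

Write $B_1$ for $B_f$ with $f=1$. The same computation gives a constant $C_0$, independent of $\eta$, such that with probability tending to one
\begin{equation}\label{eq:C0}
B_1(T)<C_0,\qquad\int_s^T\bra\Theta(u),1\ket du<C_0 .
\end{equation}

\medskip\noindent\textit{Step 3: the errors at times when $g\ge e^{-\eta N}$.}
By \eqref{eq:W} and \eqref{eq:C0}, these times contribute at most $C\eta$ to the total variation of $E_1$. Also
\[
\frac1N\sum_j\bra f_j\ket_T\le C\int_s^T\bra\Theta(u),1\ket du\le C.
\]
By the Kunita--Watanabe inequality, their contribution to the total variation of $E_2$ is thus at most $C\sqrt{J(T)}$, where
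\[
J(t)=\frac1N\sum_j\int_s^t\1_{\{W_j\le5\eta\}}\,d\bra W_j\ket .
\]
To bound $J$, let $G(w)=\eta(1-e^{-w/\eta})$. For $w\ge0$ we have $0\le G\le\eta$, $0\le G'\le1$ and $-G''\ge e^{-5}\eta^{-1}\1_{\{w\le5\eta\}}$. Let $\tau$ be the infimum of the times at which some $W_j$ is negative or $B_1\ge C_0$, truncated at $T$. Then $\P(\tau=T)\to1$. Apply It\^o's formula to $N^{-1}\sum_jG(W_j)$ up to $\tau$, localize, and take expectations. Since $b_j\ge0$, we get
\[
\frac{e^{-5}}{2\eta}\,\E J(\tau)\le\eta+C_0 .
\]
Hence $\limsup_N\P(J(T)>\sqrt\eta)\le C\sqrt\eta$. Outside an event of probability $C\sqrt\eta+o(1)$, the total contribution in this step is at most $C\eta^{1/4}$.

\medskip\noindent\textit{Step 4: the errors at times when $g<e^{-\eta N}$.}
On $\cG_N$, Lemma \ref{lem:structure} gives $\cO_{jj}\le N^Cg^{-2}$ for all $j$. From the definition of $Y_j$ and \eqref{eq:Lambda}, at these times
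\[
|W_j|\le C+\log(1/g),\qquad d\bra f_j\ket\le N^Cg^{-2}du,\qquad d\bra W_j\ket\le C_\eta N^Cg^{-4}du .
\]
The contribution to the total variations of $E_1$ and $E_2$ is therefore at most
\[
C_\eta N^C\int_s^Tg(u)^{-3}\1_{\{g(u)<e^{-\eta N}\}}\,du .
\]
By \eqref{eq:smallgap}, $\E[g(u)^{-3};\,\cG_N,\ g(u)<x]\le CN^{34}x$. With $x=e^{-\eta N}$, the contribution tends to zero in probability.

\medskip
Combine the four steps, and note that $Z_N(s)\to0$ by \eqref{eq:fixed}. For every $\varepsilon>0$, \eqref{eq:HZ} and \eqref{eq:H} give
\[
\lim_{\eta\to0}\limsup_{N\to\infty}\P\Big(\sup_t|Z_N-F+X_{N,\eta}|>\varepsilon\Big)=0 .
\]
If the deterministic sequence $\eta_N$ tends to zero slowly enough, $X_N=X_{N,\eta_N}$ has the required property. Lemma \ref{lem:reflect} with $x=1$ proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:measures}}

Parts (i) and (ii) were proved in Propositions \ref{prop:Y} and \ref{prop:Theta}. Since
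\[
N^{-2}\cO_{\max}(t)\le\bra\Theta(t),1\ket\le N^{-1}\cO_{\max}(t),
\]
the limit in (iii) follows from \eqref{eq:main} with constant $f$, and \eqref{eq:mass}. As $\Sigma(T)>\Sigma(s)$, the limiting probability tends to zero when $x\downarrow0$. Thus $\max_t\bra\Theta(t),1\ket\to\infty$ in probability. The maximal total mass is bounded on every compact set of continuous measure-valued paths, so no subsequence is tight. \qed

\section{Future Problems}\label{sec:future}

We end with three questions which are not answered here.

\begin{description}
\item[\rm(1)] Theorem \ref{thm:measures} treats time integrals and maxima of $\Theta$. We expect that $\Theta(t)\to\theta(t,\cdot)\,m$ in probability at each fixed $t>0$ under (H) alone, but we have not proved this.
\item[\rm(2)] Our estimates require $s>0$. For $M(0)=0$, the measure $\nu$ has infinite mass near $t=0$. For which initial matrices with simple spectrum does Theorem \ref{thm:main} extend to $s=0$?
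\item[\rm(3)] For the real and the elliptic matrix-valued BMs, the eigenvalues have drifts, and the martingale property of $Y_j$ used above is no longer available. What replaces the intensity $\pi\theta\,d\mu_t\,dt$ in these models?
\end{description}

\end{document}
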